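# On the worst-case convergence of MR and CG in every iteration step for diagonally dominant positive definite tridiagonal Toeplitz matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimal residual (MR) and the conjugate gradient (CG) method, in exact arithmetic, for the matrix $A=\operatorname{tridiag}(-1,2(1+\delta),-1)$ of order $n\ge2$, where $\delta\ge0$. Liesen and Tichý [*ETNA*, 20 (2005), pp. 180–197] enclosed the worst-case convergence quantity of step $n-1$ between bounds that differ by a factor 9. We prove that in every step $i=0,\dots,n-1$ this quantity lies between $\mathscr C$ and $2$ times $U_{n-1-i}(1+\delta)/U_{n-1}(1+\delta)$. Here $U_j$ is the Chebyshev polynomial of the second kind, and $\mathscr C=0.5409\ldots$ is the Hörmander–Bernhardsson constant. As constants valid for all $n$, $i$ and $\delta$, both are best possible. We also compute the whole MR convergence curve for an unbiased initial residual. Up to absolute constants, we determine its distance from the worst case, the overestimate made by the condition number bound, and how closely a single initial vector can follow the worst case through all steps.

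**Key words.** Krylov subspace methods, conjugate gradient method, minimal residual method, worst-case convergence, tridiagonal Toeplitz matrices, Hörmander–Bernhardsson constant

**AMS subject classifications.** 65F10, 41A17, 41A44

## 1. Introduction

Let a linear algebraic system $Ax=b$ with a symmetric positive definite matrix $A\in\mathbb R^{n\times n}$, $n\ge2$, be solved by MR or CG in exact arithmetic. Write $\pi_i$ for the polynomials $p$ of degree at most $i$ with $p(0)=1$, and put

$$\rho_i(v)\equiv\min_{p\in\pi_i}\frac{\|p(A)v\|}{\|v\|}.$$

The MR residuals satisfy $\|r_i\|/\|r_0\|=\rho_i(r_0)$, and the CG errors satisfy $\|e_i\|_A/\|e_0\|_A=\rho_i(A^{1/2}e_0)$. The two methods therefore share one *worst-case convergence quantity*. It depends only on the eigenvalues $\lambda_k$ of $A$ (see [7, 11]):

$$W_i\equiv\max_{v\ne0}\rho_i(v)=\min_{p\in\pi_i}\max_k|p(\lambda_k)|.\tag{1.1}$$

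Replacing the eigenvalues by their convex hull gives the classical bound

$$W_i\le2\nu^i,\qquad \nu\equiv\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\tag{1.2}$$

where $\kappa$ is the condition number of $A$. This bound does not take into account that the spectrum is discrete.

Liesen and Tichý [12] studied the discrete problem (1.1) for

$$A=\operatorname{tridiag}(-1,2(1+\delta),-1),\qquad\delta\ge0.\tag{1.3}$$

With $h=1/(n+1)$ and $\delta=\sigma h^2/2$, this is the finite difference matrix of $-u''+\sigma u=f$ on $(0,1)$ with Dirichlet boundary conditions. Let $r_0^u$ be the *unbiased* residual, whose coordinates in an orthonormal eigenvector basis all equal one. Their main result [12, Theorem 3.3] is

$$\frac13\,\frac{2+\delta}{U_n(1+\delta)}<\rho_{n-1}(r_0^u)<W_{n-1}\le3\,\frac{2+\delta}{U_n(1+\delta)}.\tag{1.4}$$

It concerns the next-to-last step. For earlier steps, they derive a lower bound from it when $i+2$ divides $n+1$.

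Other work treats particular initial vectors or other spectra. For $\delta=0$, Naiman, Babuška and Elman [13] found exact CG convergence curves for a family of solutions, and Beckermann and Kuijlaars [2] analyzed superlinear convergence for special right hand sides. Closest to [12] is the paper of Li [9]. It gives error bounds for tridiagonal Toeplitz systems in all steps, and exact residuals for special right hand sides. In [10], Li showed that (1.2) is sharp up to a constant factor when the eigenvalues are the translated extreme points of a Chebyshev polynomial. To our knowledge, no two-sided estimate of $W_i$ with constants independent of $n$, $i$ and $\delta$ has been given for (1.3).

Our main result, Theorem 3.3, is such an estimate with the best possible constants. For the matrix (1.3),

$$\mathscr C\,\frac{U_{n-1-i}(1+\delta)}{U_{n-1}(1+\delta)}<W_i\le2\,\frac{U_{n-1-i}(1+\delta)}{U_{n-1}(1+\delta)},\qquad i=0,\dots,n-1.$$

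The number $\mathscr C=0.5409\ldots$ is the constant of Hörmander and Bernhardsson [8]. It is known to govern Konyagin's problem on functions with small support [1, 5], and we borrow from that subject the passage between periodic and entire functions. Theorem 3.4 extends the unbiased part of (1.4) to all steps.

Section 2 collects the tools. Section 3 contains the results for (1.3), Section 4 specializes them to the Poisson equation, and Section 5 concludes. Standard identities are listed in the Appendix. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote inequalities that hold up to positive absolute constants.

## 2. Formulas for a general MR and CG iteration step

### 2.1. General results

From now on $A$ is the matrix (1.3). Every matrix $\operatorname{tridiag}(c,d,c)$ with $d\ge2|c|>0$ is orthogonally similar to a positive multiple of such an $A$. Put

$$N\equiv n+1,\qquad z\equiv1+\delta=\cosh t\quad(t\ge0),\qquad\theta_k\equiv k\pi/N,\qquad\omega_k\equiv\cos\theta_k .$$

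For a step $i\in\{0,\dots,n-1\}$ we always write

$$m\equiv n-i,\qquad\mu\equiv m+1,\qquad s\equiv mt,\qquad\beta\equiv m/N.$$

The eigenvalues of $A$ are $\lambda_k=2(z-\omega_k)$, $k=1,\dots,n$. With $\|p\|_\omega\equiv\max_{1\le k\le n}|p(\omega_k)|$, (1.1) becomes

$$W_i^{-1}=\max\{|p(z)|:\ \deg p\le i,\ \|p\|_\omega\le1\}.\tag{2.1}$$

In particular, $W_i$ is continuous in $\delta$.

By [7, 11] (see [12, (1.6)]), there is a set of $i+1$ nodes $\omega_k$ such that $W_i^{-1}$ is the sum of the moduli of its Lagrange basis polynomials at $z$. For the set of all $n$ nodes these moduli are, by [12, Lemma 3.2],

$$L_k=\frac{U_n(z)}{N}\,\frac{1-\omega_k^2}{z-\omega_k}.$$

Let $q$ be the polynomial of degree $m-1$ that vanishes at the omitted nodes and has $q(z)=1$. Omitting these nodes multiplies $L_k$ by $|q(\omega_k)|$, so that

$$W_i^{-1}=\frac{U_n(z)}N\sum_{k=1}^n\frac{1-\omega_k^2}{z-\omega_k}\,|q(\omega_k)|.\tag{2.2}$$

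### 2.2. The Hörmander–Bernhardsson constant

The constant $\mathscr C$ is the smallest number such that

$$\|f\|_{L^\infty(\mathbb R)}\le\frac{\mathscr C\tau}{\pi}\,\|f\|_{L^1(\mathbb R)}\tag{2.3}$$

for all integrable entire functions $f$ of exponential type at most $\tau$. It satisfies $0.5409<\mathscr C<0.541$. For $\tau=1$ there is an extremal function of the form $\varphi(x)=\prod_j(1-x^2/\xi_j^2)$ with real $\xi_j$; see [8] and [4, Section 1], where the type is normalized to $\pi$. Thus

$$\varphi(0)=\|\varphi\|_{L^\infty}=1,\qquad\|\varphi\|_{L^1}=\pi/\mathscr C,\qquad\varphi(\sqrt{-1}\,y)\ge1\quad(y\in\mathbb R).$$

We use Bernstein's inequality $\|f'\|\le\tau\|f\|$ in $L^1$ and $L^\infty$, both for entire functions of type $\tau$ and for trigonometric polynomials of degree $\tau$ [3, 6]. Since $\varphi'(0)=0$, it gives

$$\|\varphi''\|_{L^1}\le\pi/\mathscr C,\qquad|\varphi(x)|\ge1-\min\{1,x^2/2\}\quad(x\in\mathbb R).\tag{2.4}$$

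We also use the sampling theorem. If $g$ is entire of type at most $N$ and square integrable on $\mathbb R$, then for all complex $w$,

$$g(w)=\frac{\sin Nw}{N}\sum_{k\in\mathbb Z}\frac{(-1)^kg(\theta_k)}{w-\theta_k}.\tag{2.5}$$

## 3. Diagonally dominant tridiagonal Toeplitz matrices

### 3.1. Chebyshev polynomials and an upper bound

For real $x\ge0$ define

$$S_x\equiv\frac{\sinh xt}{\sinh t},\qquad D_x\equiv e^{-(x-1)t}S_x=\frac{1-e^{-2xt}}{1-e^{-2t}},$$

with $S_x=D_x=x$ if $t=0$. Then $S_j=U_{j-1}(z)$ for integers $j$, where $U_{-1}=0$. We compare $W_i$ with

$$\Phi_i\equiv\frac{U_{n-1-i}(z)}{U_{n-1}(z)}=\frac{S_m}{S_n}=e^{-it}\frac{D_m}{D_n}.$$

Both $S_x$ and $D_x$ increase with $x$ and vanish at $0$. The first is convex and the second is concave. Hence $S_x/x$ is nondecreasing, and $D_{cx}\ge cD_x$ for $0\le c\le1$. Let $D_\infty\equiv(1-e^{-2t})^{-1}$, which is infinite for $t=0$. Since $1-e^{-y}\asymp\min\{1,y\}$,

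$$D_x\asymp\min\{x,D_\infty\}\qquad(x\ge1).\tag{3.1}$$

Moreover, $D_\infty\asymp1+\delta^{-1/2}$ and $\kappa=(z+\omega_1)/(z-\omega_1)\asymp(1+\delta)/(\delta+n^{-2})$, so that

$$D_n\asymp\min\{n,D_\infty\}\asymp\sqrt\kappa.\tag{3.2}$$

**Lemma 3.1.** *For $0\le i\le n-1$ we have $W_i\le2\Phi_i$. Moreover, $W_{n-1}\le\Phi_{n-1}$.*

*Proof.* The second claim follows from (2.1) and $U_{n-1}(\omega_k)=(-1)^{k+1}$. So let $m\ge2$ and, by continuity, $t>0$. With $\varepsilon\equiv\min\{1,1/s\}$ and the Chebyshev polynomial $T_i$ of the first kind, take

$$p(x)\equiv T_i(x)+\frac\varepsilon\mu\,x\,U_{i-1}(x).$$

Since $i\theta_k=k\pi-\mu\theta_k$,

$$(-1)^kp(\omega_k)=\cos\mu\theta_k-\frac\varepsilon\mu\sin\mu\theta_k\,\cot\theta_k .$$

As $p$ is even or odd, it suffices to consider $\theta_k\le\pi/2$. If $\mu\theta_k\le\pi/2$, the right hand side is a difference of two numbers in $[0,1]$. Otherwise $\mu^{-1}\cot\theta_k\le2/\pi$, and its modulus is at most $(1+4\varepsilon^2/\pi^2)^{1/2}$. Hence $\|p\|_\omega\le M\equiv1+\varepsilon^2/4$.

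Next, $\mu^{-1}\coth t\ge1/(\mu t)\ge2/(3s)$. With $y\equiv\tanh(it)\in[0,1]$ we therefore have

$$p(z)\ge\cosh(it)\Big(1+\frac{2\varepsilon}{3s}\,y\Big),\qquad\Phi_i^{-1}=\cosh(it)\,(1+y\coth s).$$

It remains to show that $2\big(1+\frac{2\varepsilon}{3s}y\big)\ge M(1+y\coth s)$. Both sides are affine in $y$, and the case $y=0$ is clear. For $y=1$ the inequality reads

$$\Big(1+\frac{2\varepsilon}{3s}\Big)(1-e^{-2s})\ge1+\frac{\varepsilon^2}4 .$$

If $s\le1$, then $e^{2s}\ge1+2s+2s^2$ shows that the left hand side is at least

$$\frac{(2s+4/3)(1+s)}{1+2s+2s^2}\ge\frac43 .$$

If $s\ge1$, then $e^{-2s}\le(es)^{-2}\le\varepsilon^2/7$. The left hand side is then at least $(1+\frac23\varepsilon^2)(1-\frac17\varepsilon^2)\ge1+\frac37\varepsilon^2$. □

### 3.2. Nearly worst-case data

Let $b^{(a)}$ be the $a$th unit vector. As a right hand side, it represents a source concentrated at one grid point. CG with $r_0=b^{(a)}$ has the convergence curve $\rho_i(v^{(a)})$, where $v^{(a)}\equiv A^{-1/2}b^{(a)}$. The next proof starts from the familiar fact that a Krylov subspace spreads by one grid point per step, as in the lower complexity bounds of [14].

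**Lemma 3.2.** *If $a,a'$ are positive integers with $a+a'=\mu$, then*

$$\rho_i(v^{(a)})^2\ge\frac{S_aS_{a'}}{S_{N-a}S_{N-a'}}.\tag{3.3}$$

*In particular, for $a=\lfloor\mu/2\rfloor$,*

$$\frac{\rho_i(v^{(a)})}{\Phi_i}\ge\sqrt{1-\mu^{-2}}\ \max\Big\{\frac{\mu}{2m},\ \frac1{2-\beta},\ \frac1{1+e^{-s}}\Big\}.\tag{3.4}$$

*Proof.* The entries of $A^{-1}$ are $g_{jl}=S_jS_{N-l}/S_N$ for $j\le l$. Put $l\equiv a+i=N-a'$. The vector $e_i-e_0$ lies in the span of $b^{(a)},\dots,A^{i-1}b^{(a)}$, so its $l$th entry is zero. Cauchy's inequality in the $A$-inner product gives

$$g_{al}=(b^{(l)})^Te_i\le g_{ll}^{1/2}\,\|e_i\|_A .$$

Since $\|e_0\|_A^2=g_{aa}$, we get $\rho_i(v^{(a)})^2\ge g_{al}^2/(g_{aa}g_{ll})$, which is (3.3).

Now let $a=\lfloor\mu/2\rfloor$. By (A.1) and $S_{1/2}\le S_{\mu/2}/\mu$,

$$S_aS_{a'}\ge(1-\mu^{-2})S_{\mu/2}^2,\qquad S_{N-a}S_{N-a'}\le S_{N-\mu/2}^2 .$$

With $c\equiv(m-1)/2$, the left hand side of (3.4) is therefore at least $\sqrt{1-\mu^{-2}}\,F(t)$, where

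$$F(t)\equiv\frac{S_{m-c}\,S_n}{S_m\,S_{n-c}}=\frac{D_{\mu/2}\,D_n}{D_m\,D_{n-c}}\ge\frac{D_{m/2}}{D_m}=\frac1{1+e^{-s}}.$$

For the other two bounds, write

$$\log F(t)=\int_0^c\big[t\coth((n-y)t)-t\coth((m-y)t)\big]\,dy .$$

The function $\psi(u)=u\coth u$ is convex. The $t$-derivative of the integrand is $\psi'((n-y)t)-\psi'((m-y)t)\ge0$, and hence

$$F(t)\ge F(0)=\frac{\mu n}{m(2N-\mu)}.$$

This is at least $\mu/(2m)$, because $2N-\mu\le2n$. It is at least $1/(2-\beta)$, because $\mu n\ge mN$. □

The right hand side of (3.4) exceeds $1/2$. By Lemma 3.1, CG with $x_0=0$ and a point source at the grid point $\lfloor(n-i+1)/2\rfloor$ thus comes within a factor 4 of the worst case in step $i$.

### 3.3. Worst-case and unbiased convergence quantities

We can now prove the main result.

**Theorem 3.3.** *Let $A$ be the matrix (1.3) with $n\ge2$ and $\delta\ge0$. Then*

$$\mathscr C\,\Phi_i<W_i\le2\,\Phi_i,\qquad i=0,\dots,n-1,\tag{3.5}$$

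*and $W_i=\Phi_i$ for $i=0$ and $i=n-1$. If $\zeta\equiv(n-i)(h+\sqrt{2\delta})<1/3$, then also*

$$W_i\le\mathscr C\,\frac{1+1/(n-i)}{1-3\zeta}\,\Phi_i.\tag{3.6}$$

*Taken over all $n$, $i$ and $\delta$, the infimum of $W_i/\Phi_i$ is $\mathscr C$ and its supremum is $2$.*

*Proof.* The upper bound in (3.5) is Lemma 3.1. Clearly $W_0=\Phi_0=1$. For $i=n-1$, (3.3) with $a=a'=1$ gives $W_{n-1}\ge1/S_n=\Phi_{n-1}$, so equality holds by Lemma 3.1.

For $t>0$ we will use $\eta\equiv s\coth Nt=s\coth(s/\beta)$. It satisfies

$$\max\{s,\beta\}\le\eta\le s+\beta\le\zeta,\tag{3.7}$$

because $\max\{1,1/y\}\le\coth y\le1+1/y$ and $t\le\sqrt{2\delta}$.

*The lower bound in (3.5).* If $m\le11$, then (3.4) gives

$$W_i/\Phi_i\ge\tfrac12\sqrt{1+2/m}>0.543>\mathscr C .$$

If $m\ge12$ and $\max\{s,\beta\}\ge1/5$, it gives $W_i/\Phi_i\ge0.997/1.82>0.547>\mathscr C$. We may therefore assume that

$$m\ge12,\qquad s<1/5,\qquad\beta<1/5 .$$

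Let first $t>0$. By (3.7), both $s^2$ and $\beta^2$ are at most $\eta/5$, and $\eta<2/5$.

Let $\deg p\le i$ and $\|p\|_\omega\le1$. The function

$$g(w)\equiv p(\cos w)\,\sin w\;\varphi(mw)$$

is odd, square integrable on $\mathbb R$, and of type at most $i+1+m=N$. It vanishes at $\theta_k$ if $N$ divides $k$. For all other integers $k$, the number $\cos\theta_k$ is one of $\omega_1,\dots,\omega_n$. Thus $|g(\theta_k)|\le|\theta_k|\,|\varphi(m\theta_k)|$ for all $k\in\mathbb Z$.

We apply (2.5) at $w=\sqrt{-1}\,t$, combine the terms $k$ and $-k$, and use $\varphi(\sqrt{-1}\,s)\ge1$. This yields

$$|p(z)|\sinh t\le\frac{\sinh Nt}{N}\sum_{k\in\mathbb Z}\frac{\theta_k^2}{\theta_k^2+t^2}\,|\varphi(m\theta_k)| .$$

With $d\equiv\pi\beta$ and $y_k\equiv kd=m\theta_k$, we conclude from (2.1) that

$$W_i\ge\frac{\pi m}{S_N\,\Sigma},\qquad\Sigma\equiv d\sum_{k\in\mathbb Z}\Big(1-\frac{s^2}{y_k^2+s^2}\Big)|\varphi(y_k)|.\tag{3.8}$$

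We estimate the two parts of $\Sigma$. On an interval of length $d$, the error of the midpoint rule for $\varphi$ is at most $(d^2/8)\int|\varphi''|$. By (2.4),

$$d\sum_k|\varphi(y_k)|\le\frac\pi{\mathscr C}\Big(1+\frac{\pi^2\beta^2}8\Big).$$

By (2.4) and (A.3), and by comparing a monotone sum with an integral,

$$d\sum_k\frac{s^2|\varphi(y_k)|}{y_k^2+s^2}\ \ge\ \pi\eta-s^2d\sum_{k\ne0}\min\{y_k^{-2},\tfrac12\}\ \ge\ \pi\eta-2\sqrt2\,s^2 .$$

Together these give

$$\frac{\mathscr C}\pi\,\Sigma\le1-0.54\,\eta+1.24\,\beta^2+0.49\,s^2\le1-0.19\,\eta .$$

Furthermore,

$$\frac m{S_m}\ge\frac s{\sinh s}\ge1-\frac{s^2}6\ge1-\frac\eta{30},$$

$$\frac{S_n}{S_N}=\cosh t\,(1-\tanh t\coth Nt)\ge1-\frac\eta m\ge1-\frac\eta{12}.$$

Inserting the last three estimates into (3.8), we obtain

$$\frac{W_i}{\Phi_i}\ge\frac\pi\Sigma\,\frac m{S_m}\,\frac{S_n}{S_N}\ge\mathscr C\,\frac{1-0.12\,\eta}{1-0.19\,\eta}>\mathscr C .$$

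As $t\to0$ we have $\eta\to\beta>0$, so the strict inequality also holds for $t=0$.

*The bound (3.6).* By continuity, let $t>0$. Take $q$ from (2.2) and put $Q(\theta)\equiv(1+\cos\theta)\,q(\cos\theta)$. This is an even trigonometric polynomial of degree $m$ with $Q(\pi)=0$. Hence (2.2) reads

$$W_i^{-1}=\frac{S_N}{2\pi}\cdot\frac\pi N\sum_{k=1-N}^{N}\Big(1-\frac{z-1}{z-\cos\theta_k}\Big)|Q(\theta_k)|.\tag{3.9}$$

Let $H\equiv\max_\theta|Q(\theta)|$ and $I\equiv\int_{-\pi}^\pi|Q|$. As in [5, 6], we apply (2.3) to $Q(\theta+x)\big(\frac{\sin(x/2)}{x/2}\big)^2$. This function of $x$ has type at most $\mu$ and, by (A.5), $L^1$-norm $I$. It follows that $H\le\mathscr C\mu I/\pi$.

On the other hand, $(1+x)q(x)$ has degree $m$ and is bounded by $H$ on $[-1,1]$. The extremal property of $T_m$ gives $2\le(1+z)q(z)\le H\cosh s$. Therefore

$$I\ge\frac{2\pi}{\mathscr C\mu\cosh s}.$$

By Bernstein's inequality,

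$$\frac\pi N\sum_k|Q(\theta_k)|\ge I-\frac\pi{2N}\int_{-\pi}^\pi|Q'|\ge\Big(1-\frac{\pi\beta}2\Big)I .$$

By (A.4),

$$\frac\pi N\sum_k\frac{(z-1)\,|Q(\theta_k)|}{z-\cos\theta_k}\le2\pi H\tanh(t/2)\coth Nt\le\frac{\pi\eta H}m\le2\mathscr C\eta I .$$

Since $\pi/2+2\mathscr C<2.7$ and $\beta\le\eta<1/3$, (3.9) yields

$$W_i^{-1}\ge\frac{S_N\,(1-2.7\,\eta)}{\mathscr C\mu\cosh s}\ge\frac{S_N\,(1-3\eta)}{\mathscr C\mu}.$$

In the last step we used $1/\cosh s\ge1-s^2/2\ge1-\eta/6$. Now (3.6) follows from $\Phi_i\ge m/S_N$ and $\eta\le\zeta$.

*Optimality of the constants.* Let $\delta=0$, $m\to\infty$ and $m/n\to0$. Then (3.5) and (3.6) give $W_i/\Phi_i\to\mathscr C$.

Next, fix $i$ and $t>0$, and let $n\to\infty$. The nodes become dense in $[-1,1]$, so $W_i\to1/T_i(z)=1/\cosh(it)$, while $\Phi_i\to e^{-it}$. The quotient tends to $2/(1+e^{-2it})$, which is arbitrarily close to 2 for large $i$. □

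The value of $W_{n-1}$ can also be obtained from the convergence curve for $r_0=b^{(1)}$, which is a worst-case vector for that step by [12]; cf. [9]. The new content of the theorem concerns the steps before it.

We turn to the unbiased initial residual.

**Theorem 3.4.** *Under the assumptions of Theorem 3.3, for $i=0,\dots,n-1$,*

$$\rho_i(r_0^u)^{-2}=\frac n{n+1}\Big[\frac{2i+1+U_{2i}(z)}2+\frac{U_i(z)^2}{n-i}+\frac{U_{i-1}(z)^2}{n-i+1}\Big],\tag{3.10}$$

*and*

$$\frac{W_i}{\rho_i(r_0^u)}\asymp\min\{i+1,\ n-i,\ \sqrt\kappa\}^{1/2}.\tag{3.11}$$

*In the next-to-last step,*

$$\frac{3n}{2(n+1)}<\frac{W_{n-1}^2}{\rho_{n-1}(r_0^u)^2}=\frac{n}{2(n+1)}\Big(3+\frac{2n-1}{U_{n-1}(z)^2}\Big)\le\frac{3n-1}{2n}.\tag{3.12}$$

*Proof.* The left hand side of (3.10) is $n$ times the maximum of $p(z)^2/\sum_{k=1}^np(\omega_k)^2$ over nonzero $p$ with $\deg p\le i$. Even and odd polynomials are orthogonal on the nodes. Hence this maximum is the sum of the maxima over the two parity classes.

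Consider the class with highest degree $r\in\{i,i-1\}$; it contributes nothing if $r=-1$. Write $p=\sum_jc_jT_{|j|}$, where $j=-r,-r+2,\dots,r$ and $c_{-j}=c_j$. Let $\mathbf 1$ be the vector of $r+1$ ones, and let $y_j\equiv\cosh jt$. Parseval's identity on the $2N$ points $\theta_k$ gives

$$\sum_{k=1}^np(\omega_k)^2=N\,c^Tc-(\mathbf 1^Tc)^2,\qquad p(z)=y^Tc .$$

By the Sherman–Morrison formula, the maximum over all vectors $c\ne0$ is

$$\frac1N\Big(y^Ty+\frac{(\mathbf 1^Ty)^2}{n-r}\Big).$$

It is attained in the span of $y$ and $\mathbf 1$, hence at a vector with $c_{-j}=c_j$. Adding the two classes and using (A.2) gives (3.10).

For $i=n-1$, (A.1) gives $S_{2n-1}=S_n^2-S_{n-1}^2$. Together with $W_{n-1}=1/S_n$ and $S_n\ge n$, this proves (3.12).

For (3.11), note that $2i+1\le S_{2i+1}$ and $D_{2i+1}\asymp D_{i+1}$. By (3.5) and (3.10),

$$\frac{W_i^2}{\rho_i(r_0^u)^2}\asymp\frac{D_m^2}{D_n^2}\,D_{i+1}\Big(1+\frac{D_{i+1}}m\Big).$$

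If $m\ge i+1$, then $D_m\asymp D_n$ and $D_{i+1}\le m$, so the right hand side is $\asymp D_{i+1}$. If $m\le i$, then $D_{i+1}\asymp D_n$, and the right hand side is

$$\asymp D_m\Big(\frac{D_m}{D_n}+\frac{D_m}m\Big)\asymp D_m$$

by (3.1). In both cases, (3.1) and (3.2) give (3.11). □

Thus the quotient that (1.4) bounds by 9 equals $\sqrt{3/2}+O(1/n)$, uniformly in $\delta$. By (3.11), this closeness to the worst case does not extend to the middle of the iteration when $\kappa$ is large. There the quotient is of order $\kappa^{1/4}$.

No other initial vector follows the worst case up to a constant either. The least possible loss is as follows.

**Theorem 3.5.** *Under the assumptions of Theorem 3.3,*

$$\inf_{v\ne0}\ \max_{0\le i\le n-1}\frac{W_i}{\rho_i(v)}\asymp\sqrt{1+\log\kappa}.$$

*Proof.* For a unit vector $v$ with squared eigenvector coordinates $w_k$,

$$\rho_i(v)^2=\min\Big\{\sum_kw_k\,p(\omega_k)^2:\ \deg p\le i,\ p(z)=1\Big\}.\tag{3.13}$$

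*Upper bound.* Let $J\equiv\lfloor\log_2D_n\rfloor$. Choose the $w_k$ as the averages of the squared coordinates of the unit vectors $v^{(a)}/\|v^{(a)}\|$, $a=1,2,4,\dots,2^J$. By (3.13), $\rho_i(v)^2\ge\rho_i(v^{(a)})^2/(J+1)$ for each such $a$.

Given $i$, take the largest such $a$ with $a\le\mu/2$, and let $a'=\mu-a$. Then $D_{a'}\ge D_m/2$. Also, $a>\mu/4$ or $a>D_n/2$, and in either case $D_a\gtrsim D_m$, by concavity or by (3.1). By (3.3) and (3.5),

$$\rho_i(v^{(a)})^2\ge e^{-2it}\frac{D_aD_{a'}}{D_n^2}\gtrsim\Phi_i^2\gtrsim W_i^2 .$$

Finally, $J+1\asymp1+\log\kappa$ by (3.2).

*Lower bound.* Let $m$ run through the powers $1,3,9,\dots$ with $m\le\max\{1,D_n/3\}$. Their number is $\asymp1+\log\kappa$, and each satisfies $3m\le N$. Define the polynomials

$$P_m\equiv\frac{U_{n-m}}m-\frac{U_{n-3m}}{3m},$$

of degree $i=n-m$. Fix $k$, and put $\gamma_m\equiv\sin(m\theta_k)/(m\sin\theta_k)$. Then $|P_m(\omega_k)|=|\gamma_m-\gamma_{3m}|$. Moreover, $\gamma_{3m}=(1-y)\gamma_m$ with $y=\frac43\sin^2m\theta_k\in[0,\frac43]$. Hence

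$$P_m(\omega_k)^2=y^2\gamma_m^2\le2y(2-y)\gamma_m^2=2(\gamma_m^2-\gamma_{3m}^2).$$

The sum over $m$ telescopes, and $\sum_mP_m(\omega_k)^2\le2\gamma_1^2=2$.

For these $m$ we have $D_{i+1}\asymp D_n$ and $D_m\asymp m$. Therefore

$$P_m(z)\ge\frac{2S_{i+1}}{3m}\asymp e^{it}\frac{D_n}{D_m}\asymp W_i^{-1}.$$

Inserting $P_m/P_m(z)$ into (3.13) and summing gives $\sum_m\rho_{n-m}(v)^2/W_{n-m}^2\lesssim1$ for every $v$. At least one term is therefore $\lesssim1/(1+\log\kappa)$. □

### 3.4. Comparison with the classical bound

Theorem 3.3 also shows how much is lost in (1.2).

**Corollary 3.6.** *Under the assumptions of Theorem 3.3,*

$$W_i\asymp\nu^i\,\min\Big\{1,\ \frac{n-i}{\sqrt\kappa}\Big\},\qquad i=0,\dots,n-1 .$$

*Proof.* By (3.1) and (3.2), $D_m/D_n\asymp\min\{1,m/\sqrt\kappa\}$. It remains to show that $\nu^i\asymp e^{-it}$.

We have $\nu=e^{-t'}$ with $\cosh t'=(\kappa+1)/(\kappa-1)=z/\omega_1$. Define $y>0$ by $\cosh y=1/\omega_1$, so that $y\le\sinh y=\tan\theta_1\lesssim1/n$. From $\cosh(t+y)\ge\cosh t\cosh y=\cosh t'$ we get $0\le t'-t\le y$. Hence $0\le i(t'-t)\lesssim1$. □

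The classical bound thus has the correct order as long as at least $\sqrt\kappa$ steps remain. After that it is too large by a factor of order $\sqrt\kappa/(n-i)$.

## 4. Poisson equation

For $\delta=0$ we have $\Phi_i=1-i/n$, and Theorem 3.3 becomes

$$\mathscr C\Big(1-\frac in\Big)<W_i\le2\Big(1-\frac in\Big),\qquad i=0,\dots,n-1.\tag{4.1}$$

By (3.6), the lower bound is asymptotically exact when $n-i\to\infty$ and $(n-i)/n\to0$. Consequently, the least number of steps that guarantees a reduction by the factor $\epsilon$ for all initial vectors is

$$n-(1+o(1))\,\frac{\epsilon\,n}{\mathscr C},\qquad\epsilon\to0,\quad\epsilon n\to\infty .$$

More generally, let $\delta=\sigma h^2/2$ with a fixed $\sigma>0$. Then $\zeta=(n-i)h(1+\sqrt\sigma)$ and $nt\to\sqrt\sigma$. In the same range of steps,

$$W_i=(1+o(1))\ \mathscr C\,\frac{\sqrt\sigma}{\sinh\sqrt\sigma}\,\Big(1-\frac in\Big).$$

We compare (4.1) with the lower bounds available for $\delta=0$. In the steps where it applies, [12, Corollary 3.4] gives a bound of order $1/i$. The bound [12, (4.6)] is the maximum of three explicit convergence curves, one of which, due to [13], is the case $\delta=0$ of (3.10). For $n-i\asymp\sqrt n$ all three curves are of order $n^{-3/4}$, whereas (4.1) shows that $W_i\asymp n^{-1/2}$. Their closeness to the worst case, observed in [12] for $n=120$, therefore does not persist as $n$ grows.

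## 5. Conclusions

For the matrices (1.3), the worst-case MR and CG convergence curve is described in every step by the quotient $U_{n-1-i}(1+\delta)/U_{n-1}(1+\delta)$. The optimal uniform constants in this description are $\mathscr C$ and 2. A suitably placed point source is nearly worst-case for CG in any prescribed step, while every single initial vector misses the worst case in some step by a factor of order at least $\sqrt{1+\log\kappa}$.

We have not found a closed formula for $W_i$ itself in the intermediate steps. We have also not treated the narrow range $\omega_1-1<\delta<0$, in which $A$ is positive definite without being diagonally dominant.

## Appendix

The following identities are used above:

$$S_{x+y}\,S_{x-y}=S_x^2-S_y^2\qquad(x\ge y\ge0),\tag{A.1}$$

$$\sum_{l=0}^r\cosh((r-2l)t)=S_{r+1},\qquad\sum_{j=-i}^i\cosh^2jt=\frac{2i+1+S_{2i+1}}2,\tag{A.2}$$

$$\sum_{k\in\mathbb Z}\frac{y^2}{k^2+y^2}=\pi y\coth\pi y\qquad(y>0),\tag{A.3}$$

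$$\frac1{2N}\sum_{k=1-N}^N\frac{\sinh t}{\cosh t-\cos\theta_k}=\coth Nt\qquad(t>0),\tag{A.4}$$

$$\sum_{l\in\mathbb Z}\frac{\sin^2(x/2)}{(x/2+\pi l)^2}=1.\tag{A.5}$$

Identity (A.1) is an addition theorem, and (A.2) consists of geometric sums. Identities (A.3) and (A.5) are the partial fraction expansions of $\coth$ and $\sin^{-2}$. For (A.4), insert the expansion $\sinh t/(\cosh t-\cos\theta)=\sum_{j\in\mathbb Z}e^{-|j|t}\cos j\theta$. Only the multiples $j$ of $2N$ survive the summation over $k$.
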